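# The Exact Distortion of Deterministic Voting with Seven or More Alternatives, and the Best Scoring Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unit-sum utilities and $m$ alternatives, the best distortion of a deterministic voting rule is known to be $\Theta(m^2)$. We show that for every $m\ge7$ it equals
$$1+\frac m4\Big(m-2+\sqrt{(m-2)^2+16}\Big),$$
and that a rule which reads only the top two positions of each ranking attains this value. We also determine the value for $m=3,4$. For $m=5,6$ the formula fails, and we give bounds within 2.3% of each other.

We then find the best positional scoring rule, in closed form, for every $m\ge3$. It is strictly worse than the best deterministic rule whenever $m\ge4$. Ebadian, Filos-Ratsikas, Latifian and Shah recently reported scoring rules with distortion $8.333$ for $m=4$ and $11.418$ for $m=5$. We show that those two rules have unbounded distortion, and that the true optima among scoring rules are $8.372\ldots$ and $12.103\ldots$.

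## 1 Introduction

A voting rule that sees only rankings cannot always select the alternative of highest social welfare. Procaccia and Rosenschein [2] introduced *distortion* to measure the worst-case loss. For deterministic rules and unit-sum utilities, the order of growth has long been settled: plurality has distortion $O(m^2)$ [3], and every rule has distortion $\Omega(m^2)$ [4].

Such bounds cannot tell a designer which of two good rules to use. For this reason, Ebadian, Filos-Ratsikas, Latifian and Shah [1] developed methods for computing *exact* distortion. Their main focus is on randomized rules. As a benchmark, they also run a grid search over deterministic positional scoring rules (PSRs) for $m\le5$. The search provides no lower bound, and it does not cover rules outside this class. This leaves two questions.

*1. What is the smallest distortion of a deterministic rule with $m$ alternatives, and how much of each ranking is needed to attain it?*

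*2. Which scoring vector is best, and does it attain that value?*

### 1.1 Our contributions

Throughout, utilities are unit-sum, $m\ge3$, and the worst case ranges over any number of agents. Let $D_m$ be the best distortion of a deterministic rule. Let $D_m^{\rm top2}$ be the best distortion of a deterministic rule that reads only first and second choices, and $D_m^{\rm PSR}$ that of a PSR.

**For question 1.** We determine $D_m^{\rm top2}$ for every $m$, and prove that $D_m=D_m^{\rm top2}$ for $m\in\{3,4\}$ and all $m\ge7$ (Theorem 2). For large $m$ the value is $m^2/2-m+3+O(1/m)$. The worst profile changes its shape at $m=7$, from a cycle to a profile with a common second choice. We do not determine $D_5$ and $D_6$ exactly.

**For question 2.** We show that the distortion of any given PSR is the value of a linear program with three constraints besides nonnegativity (Theorem 5). It follows that distortion is a continuous function of the scoring vector, with values in $[1,\infty]$. This continuity was left open in [1]. We then solve the optimization over scoring vectors (Theorem 6). The optimal rule gives a small score to second place and has distortion $m^2/2-m+5+O(1/m)$.

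| $m$ | $D_m$ | $D_m^{\rm top2}$ | $D_m^{\rm PSR}$ | Plurality | Best PSR reported in [1] |
|---|---|---|---|---|---|
| 3 | 5.5 | 5.5 | 5.5 | 5.5 | 5.5 |
| 4 | 8.333 | 8.333 | 8.372 | 9 | 8.333 |
| 5 | in $[11.57,\,11.84]$ | 11.833 | 12.104 | 13.5 | 11.418 |
| 6 | in $[15.7,\,16]$ | 16 | 16.75 | 19 | – |
| 7 | 20.955 | 20.955 | 22.344 | 25.5 | – |
| 10 | 43.361 | 43.361 | 44.978 | 51 | – |

*Table 1: Optimal distortion, rounded. No PSR attains the value reported in [1] for $m=4$, and no deterministic rule attains the one reported for $m=5$.*

### 1.2 Related work and discussion

The best previous general bounds that we know of are due to Caragiannis, Nath, Procaccia and Shah [4]. For a single winner they give $D_m\le1+m(m-1)$ and, for $m\ge9$, $D_m\ge1+m(m-3)/6$. Our starting point, Lemma 1, is essentially their expression for the distortion of an alternative. The leading term $m^2/2$ follows from it quickly. The difficulty lies in the exact value, which requires an upper bound that is tight on two different families of profiles.

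Borodin et al. [5] give asymptotic bounds for truncated ballots. Nunley [6] determines the optimal *additive* distortion of *randomized* rules and shows that four ranks suffice for it. Our treatment of an unlisted alternative, which is placed in the first unlisted position, is the same as his, as is the use of weights to reduce a statement about profiles to one about single ballots. His objective is a zero-sum game. Ours is a ratio minimized over single alternatives, and we obtain the weights from a fixed point. Sun and Zhu [7] give exact bounds for top-two ballots in the metric model.

Unbounded distortion for particular PSRs, such as Borda and veto, goes back to [2]. Section 4.3 explains the discrepancy with [1]. It concerns only their deterministic benchmark.

## 2 Preliminaries

There are $n$ agents and a set $A$ of $m\ge3$ alternatives. We write $M=m-2$. Agent $i$ reports a strict ranking $\succ_i$, and $\mathrm{rank}_i(a)$ is the position of $a$ in it. Her utilities $u_i(a)\ge0$ sum to $1$ and are weakly decreasing along her ranking. Let $\mathrm{sw}(a)=\sum_iu_i(a)$.

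**Distortion.** The distortion $\mathrm{dist}(a,\vec\sigma)$ of $a$ on a preference profile $\vec\sigma$ is the supremum of $\max_b\mathrm{sw}(b)/\mathrm{sw}(a)$ over consistent utilities. The distortion of a deterministic rule $f$ is $\sup_{\vec\sigma}\mathrm{dist}(f(\vec\sigma),\vec\sigma)$.

Let $\pi(a)$ be the fraction of agents who rank $a$ first, and let
$$H(b,a)=\frac1n\sum_i\frac{\mathbb I[b\succ_ia]}{\mathrm{rank}_i(b)}.$$

**Lemma 1** (essentially [4]). *If $\pi(a)=0$, then $\mathrm{dist}(a,\vec\sigma)=\infty$. Otherwise,*
$$\mathrm{dist}(a,\vec\sigma)=1+m\cdot\max_{b\ne a}\frac{H(b,a)}{\pi(a)}.$$

*Proof.* If $\pi(a)=0$, let every agent put all her utility on her first choice. In general, $u_i(b)-u_i(a)\le\mathbb I[b\succ_ia]/\mathrm{rank}_i(b)$ and $\mathrm{sw}(a)\ge n\pi(a)/m$. The following utilities make both inequalities tight. Agents who rank $a$ first are indifferent among all alternatives. Agents with $b\succ_ia$ split their utility evenly over the positions down to $b$. The remaining agents put everything on their first choice. ∎

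For example, a plurality winner $a$ has $\pi(a)\ge1/m$ and $H(b,a)\le\pi(b)+(1-\pi(a)-\pi(b))/2\le1/2$. Both bounds are approached when first places are split almost evenly and $b$ is always first or second. So plurality has distortion $1+m^2/2$.

In lower bounds we allow real weights on rankings. This is harmless, because the expression in Lemma 1 is continuous wherever $\pi(a)>0$.

## 3 The best deterministic rule

Define
$$\kappa_m=\frac m3+\frac12,\qquad \mu_m=\frac{M+\sqrt{M^2+16}}4,\qquad\lambda_m=\max\{\kappa_m,\mu_m\}.$$
Here $\mu_m$ is the positive root of $x^2=Mx/2+1$. Substituting $\kappa_m$ into this equation shows that $\lambda_m=\kappa_m$ for $m\le6$ and $\lambda_m=\mu_m$ for $m\ge7$.

**Theorem 2.** *For every $m\ge3$, $D_m^{\rm top2}=1+m\lambda_m$. For $m\in\{3,4\}$ and every $m\ge7$, also $D_m=1+m\lambda_m$. In the remaining cases, $301/26\le D_5\le71/6$ and $15.7\le D_6\le16$.*

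### 3.1 Worst-case preference profiles

**A common second choice.** Fix alternatives $b$ and $c$. Give weight $1$ to a ranking that begins with $b\succ c$. For each $a\ne b$, give weight $\mu_m$ to a ranking that begins with $a\succ b$. Then $H(c,b)/\pi(b)=\mu_m$. For every $a\ne b$,
$$\frac{H(b,a)}{\pi(a)}=\frac{1+M\mu_m/2}{\mu_m}=\mu_m.$$
Hence $D_m\ge1+m\mu_m$.

**A cycle.** Take the $m$ cyclic shifts of $a_1\succ\dots\succ a_m$, with indices modulo $m$. For every $j$,
$$\frac{H(a_j,a_{j+1})}{\pi(a_{j+1})}=1+\frac12+\dots+\frac1{m-1}.$$
This equals $\kappa_m$ for $m=3,4$.

Now suppose that a rule sees only the top two positions of this profile and selects $a_{j+1}$. Complete the ballots by placing $a_j$ third wherever it is unlisted. The ratio becomes $1+\frac12+\frac{m-3}3=\kappa_m$. Hence $D_m^{\rm top2}\ge1+m\kappa_m$.

Together with the two profiles in Appendix A, this proves all lower bounds in Theorem 2.

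### 3.2 An optimal rule that reads two positions

For a ballot with first choice $t$ and second choice $v$, and for $b\ne a$, let
$$h_{tv}(b,a)=\begin{cases}1&\text{if }b=t,\\ 1/2&\text{if }b=v\text{ and }a\ne t,\\ 1/3&\text{if }a,b\notin\{t,v\},\\0&\text{otherwise.}\end{cases}$$
Let $\widehat H(b,a)$ be the average of $h_{tv}(b,a)$ over the agents. Then $H\le\widehat H$.

> **The rule.** Among the alternatives with $\pi(a)>0$, select one that minimizes $\max_{b\ne a}\widehat H(b,a)/\pi(a)$.

The rule can be computed in $O(n+m^2)$ arithmetic operations. Write $\lambda=\lambda_m$. Its guarantee follows from the next lemma.

**Lemma 3.** *For every map $r:A\to A$ without fixed points, there is a probability vector $y$ on $A$ such that*
$$\sum_ay_a\,h_{tv}(r(a),a)\le\lambda y_t\qquad\text{for all }t\ne v.$$

*Proof of the upper bounds in Theorem 2.* Suppose that every $a$ has a rival $r(a)\ne a$ with $\widehat H(r(a),a)>\lambda\pi(a)$. Averaging Lemma 3 over the agents gives $\sum_ay_a\widehat H(r(a),a)\le\lambda\sum_ay_a\pi(a)$, a contradiction.

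So some $a$ has $\widehat H(b,a)\le\lambda\pi(a)$ for all $b\ne a$. Since $\widehat H(b,a)\ge\pi(b)$, this forces $\pi(a)>0$. By Lemma 1, the rule has distortion at most $1+m\lambda$. ∎

To prove Lemma 3, fix $r$ and call $a$ a *child* of $r(a)$. Put
$$K=6\lambda+2,\qquad B=K-2m-5\ge0.$$
For a probability vector $y$, define
$$Y_v=\sum_{r(a)=v}y_a,\qquad \gamma_v=Y_v-2y_v,\qquad Z_t=\sum_{\substack{r(r(a))=t\\ a\ne t}}y_a,\qquad C=\sum_{r(r(a))=a}y_a.$$
Thus $Y$ is the weight of the children, $Z$ is the weight of the grandchildren, and $C$ is the weight on 2-cycles.

Let the *excess* $e_t$ be the least nonnegative number such that
$$\gamma_v-y_t\,\mathbb I[r(t)=v]\le Z_t+e_t\quad\text{for every }v\ne t\text{ that is not a child of }t.$$
Finally, let $E=\sum_te_t$ and $L_t=2+4Y_t+Z_t$. Since $\sum_tY_t=1$ and $\sum_tZ_t=1-C$, we have
$$\sum_tL_t=K-(B+C).\tag{1}$$

**Lemma 4.** *If a probability vector $y$ satisfies $L_t\le Ky_t\le L_t+e_t$ for all $t$, then $E\le B+C$.*

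*Proof of Lemma 3.* By the definition of $h_{tv}$, the sum in Lemma 3 equals
$$Y_t+\tfrac12\big(Y_v-y_t\mathbb I[r(t)=v]\big)+\tfrac13\big(1-Y_t-Y_v-y_t\mathbb I[r(t)\ne v]-y_v\mathbb I[r(v)\ne t]\big).$$
Six times this quantity is
$$2+4Y_t-2y_t+\big(Y_v-y_t\mathbb I[r(t)=v]-2y_v\mathbb I[r(v)\ne t]\big).$$
The bracket is at most $Z_t$ if $v$ is a child of $t$, and at most $Z_t+e_t$ otherwise. It therefore suffices to find $y$ with $Ky_t\ge L_t+e_t$ for all $t$.

Let $\tau=\min\{1,(B+C)/E\}$, with $\tau=1$ if $E=0$. Define
$$F_t(y)=\frac1K\Big(L_t+\tau e_t+\frac{\max\{B+C-E,\,0\}}m\Big).$$
By (1), $F$ maps the simplex to itself. It is continuous, also where $E=0$, because $0\le\tau e_t\le E$. By Brouwer's theorem it has a fixed point $y$.

If $E>B+C$ at this point, then $y$ satisfies the hypothesis of Lemma 4, which is a contradiction. Hence $\tau=1$ and $Ky_t\ge L_t+e_t$ for all $t$. ∎

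### 3.3 Bounding the total excess

We now prove Lemma 4. Excess can only be caused by an alternative with $\gamma_v>0$, that is, one whose children are much heavier than itself. We show that the total excess is affordable, whether there is one such alternative or several.

Put
$$\omega=\frac2K,\qquad\theta=\frac{\lambda-2}{\lambda+1}=\frac{K-14}{K+4},\qquad\varphi=\frac{\lambda-1}{\lambda+1}.$$
The hypothesis $Ky_t\ge L_t$ gives
$$y_t\ge\omega\qquad\text{and}\qquad(K-8)y_t\ge2+4\gamma_t+Z_t.\tag{2}$$

Let $b$ maximize $\gamma_v$, and write $\gamma=\gamma_b$ and $c=r(b)$. If $\gamma\le0$, then $E=0$, so assume $\gamma>0$. Let $\gamma'=\max\{0,\max_{v\ne b}\gamma_v\}$.

An *outsider* is an alternative that is neither $b$ nor a child of $b$. The outsiders have total weight $\nu=1-Y_b-y_b$. Let $k$ be the number of outsiders other than $c$ and $r(c)$. We are in the *short case* if $r(c)=b$, and in the *long case* otherwise.

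**Step 1: bounding $\gamma$.** We have $\gamma=1-\nu-3y_b$, and $Ky_b\ge L_b$ gives $(K+4)y_b\ge6-4\nu+Z_b$. Since $K+4=6(\lambda+1)$,
$$\delta:=\theta-\gamma\ \ge\ \varphi\nu+\frac{Z_b}{2(\lambda+1)}.\tag{3}$$
In particular $\theta>0$. This is impossible for $m\le4$, so from now on $m\ge5$.

**Step 2: bounding $E$.** Every $e_t$ is at most $\gamma$, and $e_b\le\gamma'$.

We claim that $e_c=0$. In the long case, $Z_c\ge Y_b\ge\gamma$. In the short case, $Z_c\ge Y_b-y_c=\gamma+2y_b-y_c$, so it suffices to show $y_c\le2y_b$. Since $Z_c+e_c\le1$, the hypothesis $Ky_c\le L_c+e_c$ and (2) give $(K-8)y_c\le3+4\gamma\le2(K-8)y_b$.

Let $\eta=\max\{\gamma',\gamma-\omega\}$. Each child $t$ of $b$ has $e_t\le\eta$, since $y_t\ge\omega$. In the long case, $r(c)$ also has excess at most $\eta$, since $Z_{r(c)}\ge y_b\ge\omega$. Therefore
$$E\le k\gamma+(M-k)\eta+\gamma'.\tag{4}$$

**Step 3: the short case.** Here $\nu\ge k\omega$. Adding $Ky_b\ge2+4Y_b$ and $Ky_c\ge2+4y_b+Y_b-y_c$ gives $(K+1)(y_b+y_c)\ge9-5\nu$. Hence
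$$\delta\ge\varphi\nu\ge\varphi\omega k,\qquad C\ge\max\Big\{2\omega,\ \frac{9-5\nu}{K+1}\Big\}.\tag{5}$$

**Step 4: the long case.** Here $c$ is an outsider, and
$$Ky_c\ge2+4y_b+Y_b=4-2\nu-\gamma\ge4-\theta-2\nu.$$
If there are $k'$ further outsiders, then $(K+2)\nu\ge4-\theta+2k'$. As $\lambda\ge2$, this implies
$$\nu\ge\frac1{2\lambda}+\frac{k'}{3\lambda+2}.$$
If $r(c)$ is an outsider, then $k'=k+1$, and we use $(\lambda-1)/(3\lambda+2)\ge1/K$. Otherwise $r(c)$ is a child of $b$, so $k'=k$ and $Z_b\ge y_c\ge2/K$. In both cases (3) gives
$$\delta\ge\delta_0+\frac{\varphi k}{3\lambda+2},\qquad\text{where }\ \delta_0=\frac1{\lambda+1}\Big(\frac{\lambda-1}{2\lambda}+\frac1K\Big).\tag{6}$$

**Step 5: a second alternative with $\gamma_v>0$.** Suppose that $\gamma'=\gamma_v>0$ with $v\ne b$. Put $g=\gamma+\gamma'$ and $w=y_b+y_v$. We apply (2) to $b$ and $v$ in three configurations.

- *Each is a child of the other.* Then $g+2w\le1$ and $Z_b+Z_v\ge g+w$. So $(K-9)w\ge4+5g$, and
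$$g\le\frac{K-17}{K+1},\qquad C\ge\frac{4+5g}{K-9}.\tag{7}$$
- *Neither is a child of the other.* Then $g+3w\le1$ and $(K-8)w\ge4+4g$. So $(K+4)g\le K-20$.
- *Exactly one, say $p$, is a child of the other, $q$.* Then $Y_p+Y_q+y_q\le1$, that is, $g+2y_p+3y_q\le1$. Also $Z_q\ge Y_p\ge\gamma_p+4/(K-8)$. So $(K-8)(1-g)\ge10+11g+12/(K-8)$, that is, $(K+3)g\le K-18-12/(K-8)$.

In the last two configurations,
$$g\le\frac{K-18}{K+3},\qquad\text{and}\quad g<0.01\ \text{ if }m=7\ (K\approx19.1047).\tag{8}$$
In all three, $g\le(K-17)/(K+1)\le\theta$.

**Step 6: $m\in\{5,6\}$.** Here $K\le17$, so Step 5 gives $\gamma'=0$.

Let $m=5$, so $K=15$ and $\theta=1/19$. The long case is impossible, because $\delta_0>0.1>\theta$. In the short case, $E\le3\theta<2\omega\le C$.

Let $m=6$, so $K=17$, $\theta=1/7$ and $\omega=14/119$. In the long case, (6) gives $\gamma\le0.041-0.045k$. Thus $k=0$, $\eta=0$ and $E=0$. In the short case, (5) gives $\gamma\le(17-6k)/119$. Then (4) gives $E\le12/119$ if $k=0$, and $E\le k(17-6k)/119\le11/119$ if $k\ge1$. Both are below $2\omega\le C$.

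**Step 7: $m\ge7$.** Now $M=2\lambda-2/\lambda$, so
$$K=3M+2+\frac6\lambda,\qquad B=M\theta-1.$$
Moreover $\lambda>2.85$, $K>19$, $\theta>\omega$ and $(M-1)\varphi>1.9$. We use the following values, rounded to four decimals.

| $m$ | $K$ | $B$ | other constants |
|---|---|---|---|
| 7 | 19.1047 | 0.1047 | $\omega=0.1047$, $\theta=0.2209$, $\varphi=0.4806$, $\delta_0=0.0979$ |
| 8 | 21.8167 | 0.8167 | |
| 9 | 24.5934 | 1.5934 | |

There are three cases.

**Case 1: $\gamma\ge\gamma'+\omega$.** Here $\eta=\gamma-\omega$. By (4) and $B=M\theta-1$, it suffices to prove
$$M\delta-\gamma'+M\omega+C\ge1+k\omega.\tag{9}$$

*The long case.* We have $\delta_0\le3/(K+4)$, so $\theta-\delta_0\ge(K-17)/(K+4)\ge(K-18)/(K+3)$. Hence $\gamma'\le\delta-\delta_0$, by (8) if $\gamma'>0$ and by (6) otherwise. Using (6) again,
$$M\delta-\gamma'\ge M\delta_0+(M-1)(\delta-\delta_0)\ge M\delta_0+k\omega.$$
Now (9) follows from the identity
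$$M(\delta_0+\omega)-1=\frac{\lambda(2\lambda^2-5\lambda-2)+1}{\lambda^2(3\lambda+1)}.$$
Its right side is positive because $2\lambda^2-2=M\lambda\ge5\lambda$.

*The short case with $k\ge1$.* We have $\gamma'\le\delta$ by Step 5 and (3). By (5) and $k\omega\le\nu$, it suffices to prove
$$\big((M-1)\varphi-1\big)\nu+M\omega+\frac{9-5\nu}{K+1}\ge1.$$
The left side increases with $\nu$, and $\nu\ge\omega$. At $\nu=\omega$ we use
$$(M-1)(1+\varphi)=4\lambda-6+\frac2{\lambda+1},\qquad\frac{9-5\omega}{K+1}\ge\frac8K.$$
So the left side is at least $\big(8\lambda-4+\frac4{\lambda+1}\big)/K$. This is at least $1$ because $\lambda^2-2\lambda-1\ge0$.

*The short case with $k=0$.* Here we bound $E$ directly. Every $a\ne b$ is a child of $b$, so $Z_b=e_b=0$ and $y_b=6/(K+4)$. Also $(K+1)y_c\ge3$, so $\gamma_c=y_b-2y_c<0$.

Each $t\notin\{b,c\}$ has $Y_t=Z_t=0$, and hence $e_t=\max\{0,\gamma-y_t\}$. If $e_t>0$, then $e_t+y_t=\gamma$. If $e_t=0$, then $y_t=\omega$ by the hypothesis of the lemma. In both cases $e_t+y_t\le\theta$. Therefore
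$$E-C=\sum_{t\ne b,c}(e_t+y_t)-1\le M\theta-1=B.$$

**Case 2: $\gamma'=0$ and $\gamma<\omega$.** Here $\eta=0$, so $E\le k\gamma$. For $m\ge8$, we have $E\le M\omega<2/3<B$.

Let $m=7$. In the long case, (6) gives $E\le k(0.124-0.045k)<0.09<B$. In the short case, (5) gives $E\le k(0.221-0.05k)<0.25<B+2\omega\le B+C$.

**Case 3: $\gamma'>0$ and $\gamma<\gamma'+\omega$.** Here $\gamma\le(g+\omega)/2$, so
$$E\le M\gamma+\gamma'\le\min\Big\{Mg,\ \frac{M+1}2\,g+\frac{M-1}K\Big\}.$$
One of (7) and (8) holds.

- *$m=7$.* Under (8), $E\le5g<0.05<B$. Under (7), $g<0.105$ and $C>0.39+0.49g$, so $E-C<4.51g-0.39<B$.
- *$m=8$.* Under (8), $g<0.154$ and $E<0.77<B$. Under (7), $g<0.212$, so $E<0.98$, while $C>0.31$.
- *$m\ge9$.* Since $K+1\ge3(M+1)$, we have $E\le(K-17)/6+(M-1)/K$. For $m=9$, this is below $1.52<B$. For $m\ge10$, it is at most $(K-15)/6$, which is at most $B=K-2M-9$ if $5K-12M\ge39$. Finally, $\lambda\le(M+1)/2$ gives $5K-12M\ge3M+10+60/(M+1)>40$ for $M\ge8$.

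In every case $E\le B+C$. This proves Lemma 4 and completes the proof of Theorem 2. ∎

## 4 Distortion of positional scoring rules

A scoring vector satisfies $s_1\ge\dots\ge s_m$ and $s_1>s_m$. The rule $f_{\vec s}$ selects an alternative of highest total score, with any tie-breaking. Adding a constant to all scores does not change the rule, so we normalize $\sum_js_j=0$.

### 4.1 Computing the distortion of a PSR

In the following program, $q_{jk}$ (for $j\ne k$) is the mass of agents who rank the winner in position $j$ and its rival in position $k$.

> **Linear Program $\mathcal R(\vec s)$**
> $$\begin{aligned}\max\ \ &\textstyle\sum_{k<j}q_{jk}/k\\ \text{s.t.}\ \ &\textstyle\sum_{j\ne k} q_{jk}(s_j-s_k)\ge0,\\ &\textstyle\sum_{j\ne k} q_{jk}\big((m-1)s_j+s_k\big)\ge0,\\ &\textstyle\sum_{k\ne1}q_{1k}=1,\qquad q\ge0.\end{aligned}$$

**Theorem 5.** *Let $m\ge3$, and let $\Lambda(\vec s)$ be the value of $\mathcal R(\vec s)$. Under any tie-breaking, $f_{\vec s}$ has distortion $1+m\Lambda(\vec s)$. The distortion is finite if and only if $s_2$ is strictly below the average score. It is continuous as a map from nonconstant scoring vectors to $[1,\infty]$.*

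*Proof.* The first constraint says that the winner $a$ scores at least as much as its rival $b$. The second says that $a$ scores at least the average of the other $M$ alternatives. Their sum gives $\sum q_{jk}s_j\ge0$.

If $s_2\ge0$, the program is unbounded, because we may add any common amount to all $q_{2k}$. If $s_2<0$, every feasible $q$ has total mass at most $1+s_1/|s_2|$. In that case every winner has $\pi(a)>0$. So each profile and rival give a feasible $q$ with objective value $H(b,a)/\pi(a)$. Lemma 1 now gives the upper bound.

For the lower bound, note that the point with $q_{1k}=1/(m-1)$ for all $k\ne1$, and all other entries zero, satisfies both inequalities strictly. By mixing with it, we can approach $\Lambda(\vec s)$ by rational points that satisfy both strictly. For such a point, fill the remaining positions symmetrically with the other $M$ alternatives. Then $a$ is the unique winner, and Lemma 1 applies.

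These strictly feasible points remain feasible when $\vec s$ is perturbed, so $\Lambda$ is lower semicontinuous. Where $s_2<0$, the feasible sets are locally uniformly bounded, and compactness gives upper semicontinuity. Where $s_2\ge0$, the value is infinite and upper semicontinuity is automatic. ∎

### 4.2 Finding the best possible PSR

Let $z_m=\big(\sqrt{(m-1)^2+24}-(m-1)\big)/6$, the positive root of $3z^2+(m-1)z=2$. Define
$$\rho_m=\frac{M+2z_m}{2(1-z_m^2)}=\frac M2+\frac{2+3(m-3)z_m}{2M}.$$
Since $0<z_m<2/3$, the second expression shows that $3/2\le\rho_m\le m/2$.

**Theorem 6.** *For every $m\ge3$, $D_m^{\rm PSR}=1+m\rho_m$. This value is attained by the scoring vector*
$$(m-1+z_m,\ 1-z_m,\ 0,\ \dots,\ 0).$$
*For every $m\ge4$, $D_m^{\rm PSR}>D_m^{\rm top2}\ge D_m$.*

For example, $(8,1,0,0,0,0)$ is an optimal scoring vector for six alternatives.

*Proof.* Let $\alpha,\beta\ge0$ be dual multipliers for the two inequalities of $\mathcal R(\vec s)$. The dual constraint for $(j,k)=(2,1)$ shows that they are not both zero. Put
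$$\vec x=(\alpha+(m-1)\beta)\,\vec s,\qquad z=\frac{\alpha-\beta}{\alpha+(m-1)\beta}.$$
By duality, $\Lambda(\vec s)\le\Lambda$ if and only if some positive multiple $\vec x$ of $\vec s$ and some $z\in[-\frac1{m-1},1]$ satisfy
$$\frac{\mathbb I[k<j]}k+x_j-zx_k\le\Lambda\cdot\mathbb I[j=1]\qquad\text{for all }j\ne k.\tag{10}$$

**Upper bound.** Take $z=z_m$, $w=1/(2(1-z^2))$ and
$$\vec x=\big((M+z)w,\ -zw,\ -w,\ \dots,\ -w\big).$$
Up to shifting and scaling, this is the stated vector. With $\Lambda=\rho_m$, condition (10) holds with equality for the pairs $(1,k)$, $(2,k)$ and $(k,2)$ with $k\ge3$. It also holds with equality for $(2,1)$, by the equation defining $z_m$.

The pair $(1,2)$ and the pairs $(j,1)$ with $j\ge3$ follow from $zw\le w$. The pairs with $j,k\ge3$ occur only for $m\ge4$. For them it suffices that $(1-z)w\ge1/3$, which holds because $z_m\le1/2$ for $m\ge4$.

**Lower bound.** Let $(\vec x,z,\Lambda)$ satisfy (10). Put $v=-x_2$, and let $w$ be the average of $-x_3,\dots,-x_m$. Then $x_1=v+Mw>0$. We use (10) for the pair $(2,1)$, and average it over the positions $3,\dots,m$ for the other pairs that involve position $1$ or $2$. This gives
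$$\Lambda\ge v+(M+z)w,\quad v\ge zw,\quad w-zv\ge\tfrac12,\quad v+zx_1\ge1,\quad w+zx_1\ge1.$$

- *If $z\le0$,* then $v,w\ge1$. So $\Lambda\ge M+\frac12\ge m/2\ge\rho_m$.
- *If $z\ge z_m$,* then $(1-z^2)w\ge\frac12$. So $z<1$ and $\Lambda\ge(M+2z)/(2(1-z^2))$. This bound increases with $z$ and equals $\rho_m$ at $z_m$.
- *If $0\le z\le z_m$,* multiply $v+zx_1\ge1$ by $1+Mz+z^2$, multiply $w-zv\ge\frac12$ by $M+z+z^2$, and add. This gives
$$2(1+z+Mz^2)\big(v+(M+z)w\big)\ge m+(2M+1)z+3z^2.\tag{11}$$
Consider $Q(z)=m+(2M+1)z+3z^2-2\rho_m(1+z+Mz^2)$. It is concave because $2\rho_mM\ge3$. We have $Q(0)=m-2\rho_m\ge0$. We also have $Q(z_m)=0$, because the vector from the upper bound makes (11) tight. So $Q\ge0$ on $[0,z_m]$, and $\Lambda\ge\rho_m$.

**Separation.** For $m=4,5,6$, see Table 1. For $m\ge7$, we have $z_m\ge2/(m+2)$, so $3(m-3)z_m>2$. Hence $\rho_m>M/2+2/M>M/2+1/\mu_m=\mu_m$. ∎

Since $z_m=2/m+O(1/m^2)$ and $\mu_m=M/2+2/m+O(1/m^2)$, the expansions in Section 1.1 follow. In particular, $D_m^{\rm PSR}-D_m\to2$.

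### 4.3 Bounds for a small number of alternatives

The vectors reported as optimal in [1] are $(0.65,0.26,0.09,0)$ and $(0.634,0.22,0.082,0.036,0.028)$. In both, the second score exceeds the average, so Theorem 5 shows that their distortion is infinite.

A direct witness has $m-1$ agents. All of them rank $a$ second, and the other alternatives rotate through the remaining positions. For $m=4$, $a$ scores $0.78$ and every other alternative scores $0.74$. For $m=5$, the scores are $0.88$ and $0.78$. If each agent values only her first choice, the unique winner $a$ has zero welfare.

The discrepancy comes from Lemma 5 of [1]. That lemma restricts each agent who prefers the winner to the optimal alternative to rank the winner first and to have uniform utilities. However, an agent who ranks the winner second can give it points while giving it no utility. Program $\mathcal R$ includes these agents.

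## 5 Discussion and future work

Apart from $m=5$ and $m=6$, we have determined the best deterministic distortion and shown that positions below the second do not improve it. In those two cases, the profiles of Appendix A beat both families of Section 3.1, and we do not know the exact values.

The best scoring rule lies close to the boundary of finite distortion. The vector $(1,\varepsilon,0,\dots,0)$ has finite distortion exactly when $\varepsilon<1/(m-1)$, and the optimal $\varepsilon$ is only about $2/m^2$ below this threshold.

Our rule is not designed to satisfy axioms such as monotonicity. It would be interesting to know whether a monotone rule can attain $D_m$, and whether the fixed-point argument extends to committees.

## Appendix A: Profiles for five and six alternatives

The alternatives are $b,c,d,\ell_1,\ell_2$ and, for $m=6$, also $\ell_3$. Each row of the table describes the agents whose first choice is $a$, so their number is $n\pi(a)$. Unlisted alternatives follow in any order.

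| $a$ | Ranking | Rival $r(a)$ | Agents, $m=5$ | $nH(r(a),a)$ | Agents, $m=6$ | $nH(r(a),a)$ |
|---|---|---|---|---|---|---|
| $b$ | $b\succ d\succ c$ | $c$ | 26 | 55 | 30 | 147/2 |
| $c$ | $c\succ b\succ d$ | $d$ | 25 | 53 | 24 | 178/3 |
| $d$ | $d\succ c\succ b$ | $b$ | 30 | 127/2 | 33 | 81 |
| $\ell_1$ | $\ell_1\succ b\succ d\succ c$ | $c$ | 30 | 191/3 | 34 | 167/2 |
| $\ell_2$ | $\ell_2\succ c\succ b\succ d$ | $b$ | 30 | 127/2 | 33 | 81 |
| $\ell_3$ | $\ell_3\succ c\succ b\succ d$ | $b$ | – | – | 33 | 81 |

The smallest ratio $H(r(a),a)/\pi(a)$ is $55/26$ for $m=5$ and $2.45$ for $m=6$. By Lemma 1, $D_5\ge301/26>11.57$ and $D_6\ge15.7$.

These bounds exceed $1+5\mu_5=11$ and $1+6\mu_6<15.49$. So the formula $D_m=1+m\mu_m$ fails at $m=5$ and $m=6$, and the threshold $m\ge7$ cannot be lowered.
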